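# A Short Proof of the Optimality of Inelastic-First for Exponential Job Sizes with $\mu_I\ge\mu_E$

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared cluster may have to serve both *elastic* jobs, which speed up linearly on any number of servers, and *inelastic* jobs, which can use only one. Suppose that arrivals are Poisson, that job sizes are exponential and hidden from the scheduler, and that the load is below one. Berg, Harchol-Balter, Moseley, Wang and Whitehouse proved that if elastic jobs are on average at least as large as inelastic jobs, then mean response time is minimized by *Inelastic-First*, the policy that always favors inelastic jobs.

We give a short, self-contained proof of their theorem. Its main step is one line, and rests on the fact that an attempt to serve an elastic job commutes with an attempt to serve an inelastic job. The proof needs no coupling, no comparison of remaining work, and no reduction to a special class of policies. Under the same assumptions on arrivals and sizes, and at any load, it also shows that Inelastic-First stochastically minimizes the number of jobs at each fixed time.

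## 1 Introduction

### 1.1 Motivation

A scheduler of parallelizable jobs has two natural goals. It should finish small jobs early, and it should keep parallelizable work in reserve for servers that would otherwise sit idle. When the parallelizable jobs are also the larger ones, both goals suggest the same priority rule. Berg et al. [2] proved that this rule is exactly optimal in a Markovian model. Exact optimality results for multiserver queues are scarce, so it is useful to find the simplest reason why this one holds.

### 1.2 The Problem

Two Poisson streams of jobs share $k$ servers. Inelastic jobs have exponential sizes with rate $\mu_I$, and elastic jobs have exponential sizes with rate $\mu_E$. Inelastic-First (IF) gives the inelastic jobs as many servers as they can use and offers the rest to the elastic jobs. The main theorem of [2] says that if $\mu_I\ge\mu_E$ and the load is below one, then no policy has a lower mean response time than IF. Our goal is a simpler proof of this statement.

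### 1.3 Why value functions?

It is awkward to compare job counts by running two policies side by side. A system holding $k$ inelastic jobs can complete them at rate $k\mu_I$, while one holding $k$ elastic jobs achieves only $k\mu_E$. The proof in [2] therefore compares remaining work. To do so, it must first put the competing policy into a standard form, and afterwards convert work back into numbers of jobs.

We instead study IF alone and ask how its expected future cost depends on the starting state. It is enough to show that serving an inelastic job lowers this cost at least as fast as serving an elastic job, and that serving an elastic job is no worse than idling. The competing policy then enters only through the constraints on its allocation.

### 1.4 Our Contributions

The following results hold in the model of Section 2 with $\mu_I\ge\mu_E$.

- In Section 4.1 we show that the transitions of IF preserve the two preferences just described (Lemma 1). This is the only lemma in the proof.
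- In Section 4.2 we deduce that, from any starting state and at any load, IF stochastically minimizes the number of jobs at each fixed time (Theorem 2). The corresponding dominance result in [2] concerns work.
- In Section 4.3 we let time tend to infinity, with load below one, and obtain the main theorem of [2] (Theorem 3).

## 2 Our Model

We use the model of [2]. There are $k$ servers of unit speed. Inelastic and elastic jobs arrive in independent Poisson streams with rates $\lambda_I,\lambda_E>0$, and we put $\lambda=\lambda_I+\lambda_E$. Job sizes are independent exponential random variables with rates $\mu_I$ and $\mu_E$ respectively. Preemption and fractional allocations are allowed. The *load* is
$$\rho=\frac{\lambda_I}{k\mu_I}+\frac{\lambda_E}{k\mu_E}.$$

The state $(i,j)\in\mathbb Z_{\ge0}^2$ means that $i$ inelastic jobs and $j$ elastic jobs are present. The inelastic jobs can then use at most
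$$m(i)=\min\{i,k\}$$
servers. An allocation of $a$ servers to inelastic jobs and $b$ servers to elastic jobs must therefore satisfy
$$0\le a\le m(i),\qquad b\ge 0,\qquad a+b\le k, \tag{1}$$
with $b=0$ if $j=0$. IF chooses $a=m(i)$ and, if $j>0$, $b=k-m(i)$. In a variant also considered in [2], each inelastic job may use up to $C\ge1$ servers. All of our proofs apply unchanged to that variant, with $m(i)=\min\{Ci,k\}$.

A *policy* $\pi$ chooses an allocation $(a(t),b(t))$ at each time $t$ and divides it among the jobs. It may idle servers, randomize, and use the whole observed history. It does not know remaining job sizes or future arrivals. This class contains the stationary deterministic policies of [2]. By memorylessness, given the past, inelastic and elastic jobs depart at rates $a(t)\mu_I$ and $b(t)\mu_E$. We write $X^\pi(t)$ for the state and $N^\pi(t)$ for the total number of jobs at time $t$.

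When the system under $\pi$ is ergodic, $N^\pi$ denotes the limit in distribution of $N^\pi(t)$, and $T^\pi$ denotes the steady-state response time. Little's Law [7] states that
$$\mathbb E[N^\pi]=\lambda\,\mathbb E[T^\pi].$$
The system under IF is ergodic when $\rho<1$, by the routine check in Appendix A. We write $Y\le_{ST}Z$ if $\mathbb P(Y>n)\le\mathbb P(Z>n)$ for all $n$.

## 3 Prior Work

The closest work is [2], which contains the only earlier proof we know of for $\mu_I>\mu_E$. That proof (Section 4.2 and Appendices B and C of [2]) combines five ingredients:

1. an interchange argument that removes idling;
2. a reduction to policies that serve inelastic jobs in arrival order;
3. a sample path comparison of inelastic work, and then of total work;
4. a conversion from expected work to expected numbers of jobs;
5. stability and convergence of expectations for every work-conserving policy.

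We need none of the first four. From the fifth we need only the ergodicity of IF itself. The comparison of work in [2] is of independent interest, since it holds for any $\mu_I$ and $\mu_E$, and we do not reprove it.

For $\mu_I=\mu_E$, a second proof in [2] uses a precedence relation between states from Berg, Dorsman and Harchol-Balter [1]. Condition (G2) below is a rate-weighted form of that relation. Later work studies IF for jobs with elastic and inelastic phases [4]. For several levels of parallelizability, [3] couples job counts to prove an exact optimality result when all classes share one exponential size distribution. For unequal sizes its results are asymptotic, as are the mean-field results of [10].

Our tools come from the literature on the $c\mu$ rule. Swapping two service attempts is the idea behind the interchange proof of Buyukkoc, Varaiya and Walrand [6]. Uniformizing a queue [11] and propagating inequalities for its value function is a standard method, developed systematically by Koole [8, 9]. In particular, (G2) is the inequality customarily used in that method for the single-server $c\mu$ rule. Righter and Shanthikumar [12] prove stochastic, rather than expected, optimality for single-server priority rules. Saghafian and Veatch [13] prove a $c\mu$ rule for a related parallel system, in which each high-priority class is tied to one server and a low-priority class can use all servers.

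What we add is the observation that, in the model of [2], the interchange becomes a single chain of operator inequalities. This chain does not depend on how many servers the inelastic jobs can occupy.

## 4 Optimality Results

Throughout this section we assume $\mu_I\ge\mu_E$, so that
$$\theta=\mu_E/\mu_I\in(0,1].$$
One can picture each server as making *service attempts* at rate $\mu_I$. An attempt completes an inelastic job with certainty and an elastic job with probability $\theta$.

**Road map:** Lemma 1 identifies two inequalities that survive every transition of IF. Theorem 2 uses them to show that no deviation from IF helps over a finite horizon. Theorem 3 passes to steady state.

### 4.1 Two Inequalities Preserved by IF

For a bounded function $v$ on $\mathbb Z_{\ge0}^2$, define operators for arrivals and service attempts by
$$
\begin{aligned}
A_Iv(i,j)&=v(i+1,j), &\qquad D_Iv(i,j)&=v((i-1)^+,j),\\
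A_Ev(i,j)&=v(i,j+1), & D_Ev(i,j)&=\theta\,v(i,(j-1)^+)+(1-\theta)\,v(i,j),
\end{aligned}
$$
where $x^+=\max\{x,0\}$. A service attempt by a randomly chosen server under IF is described by
$$Sv=\frac{m(i)}{k}\,D_Iv+\Big(1-\frac{m(i)}{k}\Big)D_Ev .$$

We call a bounded function $v$ *good* if

- **(G1)** $v(i,j)$ is nondecreasing in $j$, and
- **(G2)** $D_Iv\le D_Ev$ at every state with $i\ge1$.

Nonnegative linear combinations and uniform limits of good functions are good.

**Lemma 1.** *Let $\mu_I\ge\mu_E$. If $v$ is good, then so are $A_Iv$, $A_Ev$ and $Sv$.*

*Proof.* Each of $A_I,A_E,D_I,D_E$ preserves (G1). So does $S$, because its weights do not depend on $j$. It remains to check (G2) at a state $(i,j)$ with $i\ge1$.

For $A_Iv$, the required inequality is (G2) for $v$ at $(i+1,j)$. For $A_Ev$, apply (G2) at $(i,j+1)$, and then (G1) with $j\le (j-1)^++1$:
$$D_IA_Ev(i,j)=v(i-1,j+1)\le\theta\,v(i,j)+(1-\theta)\,v(i,j+1)\le D_EA_Ev(i,j).$$

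For $Sv$, note that (G2) gives $D_Iv\le Sv\le D_Ev$ at every state with an inelastic job. At all other states $Sv=D_Ev$, since $m(0)=0$. The operators $D_I$ and $D_E$ commute because they act on different coordinates. Hence, at $(i,j)$,
$$D_I(Sv)\;\le\;D_ID_Ev\;=\;D_ED_Iv\;\le\;D_E(Sv). \tag{2}$$
The first inequality is $Sv\le D_Ev$ at $(i-1,j)$. The second is $D_Iv\le Sv$ averaged over $(i,(j-1)^+)$ and $(i,j)$, both of which have an inelastic job. ∎

### 4.2 Optimality at Each Fixed Time

We first record two standard formulas. Since $\theta\mu_I=\mu_E$, the generator of the state under the allocation $(a,b)$ is
$$L_{a,b}v=\lambda_I(A_Iv-v)+\lambda_E(A_Ev-v)+a\mu_I(D_Iv-v)+b\mu_I(D_Ev-v).$$
The generator $L$ of IF is obtained by putting $a=m(i)$ and $b=k-m(i)$. This is also correct when $j=0$, because $D_Ev=v$ there. Thus $Lv=\gamma(Pv-v)$, where
$$\gamma=\lambda+k\mu_I,\qquad P=\frac{\lambda_IA_I+\lambda_EA_E+k\mu_IS}{\gamma}.$$

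The first formula is *uniformization*. For bounded $v$,
$$v_t(x):=\mathbb E\big[v(X^{\mathrm{IF}}(t))\,\big|\,X^{\mathrm{IF}}(0)=x\big]=e^{-\gamma t}\sum_{r\ge0}\frac{(\gamma t)^r}{r!}\,P^rv(x). \tag{3}$$
The series converges uniformly in $x$, and $\frac{d}{dt}v_t=Lv_t$ in the supremum norm.

The second is *Dynkin's formula* for a jump process with bounded rates (see, e.g., [5]). If $u_s$ is a family of bounded functions that is continuously differentiable in $s$ in the supremum norm, then under any policy $\pi$,
$$\mathbb E[u_t(X^\pi(t))]-\mathbb E[u_0(X^\pi(0))]=\mathbb E\int_0^t\Big(\frac{du_s}{ds}+L_{a(s),b(s)}u_s\Big)(X^\pi(s))\,ds. \tag{4}$$

**Theorem 2.** *Let $\mu_I\ge\mu_E$, and let the load be arbitrary. If IF and a policy $\pi$ start from the same initial distribution, then*
$$N^{\mathrm{IF}}(t)\le_{ST}N^\pi(t)\qquad\text{for every }t\ge0 .$$

*Proof.* Fix $n$ and let $v(i,j)=\mathbf 1\{i+j>n\}$. This function clearly satisfies (G1). It satisfies (G2) because, for $i\ge1$, $D_Iv(i,j)$ evaluates $v$ at a state with $i+j-1$ jobs, while $D_Ev(i,j)$ averages $v$ over states with at least that many. By Lemma 1 every $P^rv$ is good, so by (3) every $v_t$ is good.

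For any good $u$ and any allocation satisfying (1) at $(i,j)$, we have at that state
$$L_{a,b}u-Lu=\mu_I\big[(m(i)-a)(D_Eu-D_Iu)+(k-a-b)(u-D_Eu)\big]\;\ge\;0. \tag{5}$$
Indeed, the first product is nonnegative by (G2) if $i\ge1$, and vanishes if $i=0$. The second is nonnegative by (G1).

Taking $u_s=v_{t-s}$ in (4) and applying (5) gives
$$\mathbb P(N^\pi(t)>n)-\mathbb P(N^{\mathrm{IF}}(t)>n)=\mathbb E\int_0^t\big(L_{a(s),b(s)}v_{t-s}-Lv_{t-s}\big)(X^\pi(s))\,ds\;\ge\;0. \qquad∎$$

The two products in (5) account for the two ways of deviating from IF: withholding servers from inelastic jobs, and leaving servers idle. This is why idling policies need no separate treatment.

### 4.3 Optimality for Mean Response Time

We now obtain the main theorem of [2].

**Theorem 3.** *Let $\mu_I\ge\mu_E$ and $\rho<1$. For every policy $\pi$ under which the system is ergodic,*
$$\mathbb E[N^{\mathrm{IF}}]\le\mathbb E[N^\pi]\qquad\text{and}\qquad\mathbb E[T^{\mathrm{IF}}]\le\mathbb E[T^\pi].$$
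*Moreover, let $\pi$ be any policy, ergodic or not, and let $R^\pi(t)$ be the sum of the response times of all jobs that are present initially or arrive by time $t$. Then*
$$\liminf_{t\to\infty}\frac{\mathbb E[R^\pi(t)]}{\lambda t}\ge\mathbb E[T^{\mathrm{IF}}].$$

*Proof.* If the system under $\pi$ is ergodic, letting $t\to\infty$ in Theorem 2 gives $\mathbb P(N^{\mathrm{IF}}>n)\le\mathbb P(N^\pi>n)$ for every $n$. Summing over $n\ge0$ gives the first inequality, and Little's Law gives the second.

For an arbitrary policy, Theorem 2 and Fatou's lemma give
$$\liminf_{t\to\infty}\mathbb E[N^\pi(t)]\ge\liminf_{t\to\infty}\mathbb E[N^{\mathrm{IF}}(t)]\ge\mathbb E[N^{\mathrm{IF}}]=\lambda\,\mathbb E[T^{\mathrm{IF}}].$$
The last claim follows because $R^\pi(t)\ge\int_0^tN^\pi(s)\,ds$. ∎

## 5 Conclusion

With Poisson arrivals, hidden exponential sizes and $\mu_I\ge\mu_E$, the optimality of Inelastic-First comes down to the chain of inequalities (2). The same argument shows that IF stochastically minimizes the number of jobs at each fixed time.

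The hypothesis $\mu_I\ge\mu_E$ is used only to make $\theta$ a probability. It cannot be dropped, since [2] shows that favoring elastic jobs can be better when $\mu_I<\mu_E$. Our argument does not identify the optimal policy in that regime. It also relies on one class being fully elastic, which is what makes the weights in $S$ independent of $j$.

## Appendix A: Stability of IF

We check that the system under IF is ergodic when $\rho<1$, using the same linear Lyapunov function as [2]. Foster's criterion [14] states that an irreducible Markov chain with bounded rates and generator $L$ is ergodic if there are a function $w\ge0$, a finite set $F$ and an $\epsilon>0$ such that $Lw$ is finite on $F$ and $Lw\le-\epsilon$ outside $F$.

The IF chain is irreducible, since every state communicates with $(0,0)$. Take $w(i,j)=i/\mu_I+j/\mu_E$ and $F=\{(i,0):i<k\}$. Then $Lw$ is finite everywhere. Outside $F$, IF uses all $k$ servers, so
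$$Lw=\frac{\lambda_I}{\mu_I}+\frac{\lambda_E}{\mu_E}-k=-k(1-\rho)<0. \qquad∎$$
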